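\documentclass[aps,preprint]{revtex4}
\usepackage{amsfonts}
\usepackage{amsmath}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}

\begin{document}
\title{Separation of system and observer singles out Tsallis entropy among analytic trace forms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Maximum entropy, factorization, escort probabilities, random orderings}

\begin{abstract}
Tops\o e characterized Tsallis entropy by a factorization property, which he
read as a separation of system and observer. We give \textit{separation} an
operational meaning. The observer selects a finite set of states, Nature orders
the states at random without regard to the selection, and the first selected
state is recorded. Energies range over an interval, with arbitrary
multiplicities. Probabilities are assumed to depend on energies only, to be
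positive, and to be distinct for distinct energies. We prove that a trace-form
entropy with an analytic, strictly convex generator can be maximized at fixed
mean energy by the recorded distribution, for every selection, if and only if it
is a \textit{Tsallis entropy}. The temperature may depend on the selection in any
way, and no composition rule is assumed. Unless $q=2$, the distributions come
from one fixed $q$-exponential by normalization. For continuous laws generated by
random positive weights, we show that a description by finitely many continuous
parameters forces a factorization with finitely many terms. For such laws,
entropies built from finitely many analytic traces, with analytic escort means,
again allow only $q$-exponentials, provided that the Lagrange equations are
monotone and that states die out at the top of the energy range.
\end{abstract}
\maketitle

\section{Entropy via observation}

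Behind this paper lies a question that Tops\o e \cite{Topsoe04,Topsoe06} put at
the centre of his game-theoretical approach: \textit{which entropy measures
belong to statistical physics, and what operational requirement tells them apart
from the rest?}

In his game Nature chooses a distribution $P=(p_i)$ on an alphabet and the
observer chooses a distribution $Q=(q_i)$. The \textit{complexity} and its
minimum over $Q$, the \textit{entropy}, are
\begin{equation}
\Phi(P\Vert Q)=\sum_i\Big(q_if\Big(\frac{p_i}{q_i}\Big)-f(p_i)\Big)\,,\qquad
S(P)=-\sum_if(p_i)\,.\label{entropy}
\end{equation}
The \textit{generator} $f$ will here be continuous and strictly convex on
$[0,\infty[$ and analytic on $]0,\infty[$, with $f(0)=f(1)=0$ and $f'(1)=1$. The
entropies of Tsallis \cite{Tsallis88} have the generators
\[
f_q(x)=\frac{x^q-x}{q-1}\quad(q>0,\ q\neq1)\,,\qquad f_1(x)=x\ln x\,.
\]
The result of \cite{Topsoe06} is that $\Phi$ factorizes as
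$\sum_i\xi(p_i)\zeta(q_i)$ for these generators only, with \textit{escort
function} $\xi(x)=x^q$. Tops\o e took this algebraic property to express a
separation of the two players, and he noted that an operational interpretation
was missing. We shall start from a notion of separation which refers only to
observed frequencies.

Fix an open interval $I=\,]E_-,E_+[$, bounded or not. An \textit{alphabet} $A$ is
a finite non-empty set of letters $i$, the states selected by the observer, each
with an energy $E_i\in I$. Energies may be repeated, and alphabets with the same
energies and multiplicities are identified. We write $A+B$ for the disjoint union
and $E$ for an alphabet with one letter, of energy $E$. A \textit{law} assigns to
every alphabet $A$ a distribution $P_A$ on $A$, under which all letters of energy
$E$ have the same probability $p(E|A)$. It is \textit{non-degenerate} if, in every
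alphabet, the probabilities are positive and letters of different energies have
different probabilities.

We call a law \textit{separated} if every alphabet $F$ has a random linear
ordering such that, for each non-empty $A\subset F$, the first letter of $A$ has
distribution $P_A$. One may think of an observer who places detectors on the
states of $A$ and records the first one to respond. The system may move through
its states by any dynamics, with or without memory or equilibrium. What matters
is that the motion does not depend on where the detectors are. In the theory of
choice these laws are called random utility models. They can be recognized by
linear inequalities among the observed probabilities, cf.\ Block and Marschak
\cite{BM} and Falmagne \cite{Falmagne}.

Many physical models lie in a smaller class. We call a law \textit{thermal} if
there are positive random weights $W_i$, one for each of countably many letters
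of every energy, with a joint distribution invariant under energy-preserving
permutations, such that
\begin{equation}
P_A(i)=\EE\,\frac{W_i}{\sum_{j\in A}W_j}\,.\label{thermal}
\end{equation}
This covers heat baths with any positive density of states, both types of
superstatistics of Beck and Cohen \cite{BC}, and quenched disorder with the stated
symmetry. In econometrics it is the mixed logit model \cite{MT}. A thermal law is
separated: given the weights, order the letters by independent exponential times
with rates $W_i$.

A law is a \textit{$MaxEnt$ law} for $f$ if each $P_A$ maximizes $S$ among the
distributions on $A$ with the same mean energy as $P_A$. For a non-degenerate law
this means, by concavity, that
\begin{equation}
f'\big(p(E|A)\big)=\lambda_A-\beta_AE\qquad(E\in A)\,,\label{maxent}
\end{equation}
where $\beta_A\neq0$ as soon as $A$ has two different energies. Nothing is assumed
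about the way $\lambda_A$ and $\beta_A$ depend on $A$.

The basic examples are the \textit{$q$-exponential laws}
\begin{equation}
p(E|A)=\frac{w(E)}{\sum_{j\in A}w(E_j)}\,,\qquad
w(E)=\begin{cases}(c_0+c_1E)^{1/(q-1)}&\mbox{if }q\neq1\,,\\
e^{c_1E}&\mbox{if }q=1\,,\end{cases}\label{qlaw}
\end{equation}
where $c_1\neq0$ and, in the first case, $c_0+c_1E>0$ on $I$. They are thermal and
non-degenerate, and for $q>0$ they satisfy \eqref{maxent} with $f=f_q$. Our main
result, Theorem \ref{main}, is that no other generator has a non-degenerate
separated $MaxEnt$ law. Theorems \ref{factor} and \ref{escort} go beyond the trace
form \eqref{entropy} and beyond linear means. They concern continuous thermal laws,
under further conditions stated there.

The usual characterizations of Tsallis entropy postulate a rule for composite
systems, see Abe \cite{Abe} and Enciso and Tempesta \cite{ET}. Physical
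derivations start from a given mechanism, such as the finite bath of Plastino and
Plastino \cite{PP}. The closest to ours is that of Hanel and Thurner \cite{HT05},
who require the total energy to factor out of the density of states of a bath. In
these derivations the probabilities are from the outset normalized fixed weights,
as in Luce's choice rule \cite{Luce}. Here that form is a conclusion. In the
opposite direction, Tsallis and Souza \cite{TS} and Hanel and Thurner \cite{HT06}
construct an entropy for very general Boltzmann factors. There is no conflict
with our results, since we ask one entropy to serve for all alphabets.

Entropies and random orderings have also been compared at a fixed temperature.
Hofbauer and Sandholm \cite{HS} showed that additive noise always maximizes some
concave entropy, and Kim and Tewari \cite{KT} showed that on four or more letters
this is never a Tsallis entropy with $0<q<1$; see also Fudenberg, Iijima and
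Strzalecki \cite{FIS}. The Tsallis family appears when the temperature is left
free, as it is in $MaxEnt$.

\section{Interchangeable letters}

We need a way to compare different alphabets. Consider a separated law and a
finite set $D\subset I$. We first show that there are random continuous
non-increasing functions $G_E$, $E\in D$, going from $1$ to $0$ on $[0,\infty]$,
such that
\begin{equation}
p(E|A)=\EE\int G_{A-E}\,|dG_E|\,,\qquad G_A=\prod_{i\in A}G_{E_i}\,,\label{rep}
\end{equation}
for all alphabets with energies in $D$. This is a standard use of
exchangeability, cf.\ Jacka and Warren \cite{JW}.

Take the random ordering of $D\times\{1,\dots,n\}$, average it over the
energy-preserving permutations, and let $n\to\infty$ along a subsequence. This
gives an invariant random ordering of $D\times\mathbb N$ which reproduces the law.
For a letter $i$, let $T_i$ be the sum over $E\in D$ of the limiting fraction of
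letters of energy $E$ that precede $i$. The limits exist by de Finetti's theorem,
and $T_i\leq T_j$ when $i$ precedes $j$. If $T_i=T_j$ with $i\ne j$, the letters of
energy $E_i$ between $i$ and $j$ have density zero. But among $n$ letters of that
energy, other than $j$, at most $2\varepsilon n+2$ have at most $\varepsilon n$ of
the others between themselves and $j$. By symmetry, a tie has probability at most
$2\varepsilon$, hence probability zero. So the ordering is that of the $T_i$. By
de Finetti's theorem for partially exchangeable sequences \cite{Aldous}, the $T_i$
are conditionally independent, with a conditional distribution which depends on
$E_i$ only. It has no atoms, as there are no ties. Its survival function is the
required $G_{E_i}$.

Now let $X,Y,Z$ be continuous and non-increasing with values in $[0,1]$, and let
$X$ and $Y$ go from $1$ to $0$. With $\delta=X-Y$ and $\sigma=X+Y$ we have
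$d(\sigma\delta^2)=3\delta^2d\sigma+4\delta\,(YdX-XdY)$. Multiplication by $Z$ and
integration by parts give
\begin{equation}
4\int Z\,(X-Y)\big(X|dY|-Y|dX|\big)
=\int\sigma\delta^2\,|dZ|+3\int Z\delta^2\,|d\sigma|\,.\label{identity}
\end{equation}
For $Z=1$ this is the identity behind Lehmann's two-sample test \cite{Lehmann}. In
that case the right-hand side vanishes only if $X=Y$, because
$|d(\delta^3)|\leq3\delta^2|d\sigma|$.

Take alphabets $B$, $B'$ and $C$, the last possibly empty, and put
$M=C+2B+B'$ and $M'=C+B+2B'$. By \eqref{rep}, with $X=G_B$, $Y=G_{B'}$ and
$Z=G_C$, the left-hand side of \eqref{identity} has mean $4\Delta$, where
\begin{equation}
\Delta=\sum_{i\in B'}\big(p(E_i|M)-p(E_i|M')\big)
-\sum_{i\in B}\big(p(E_i|M)-p(E_i|M')\big)\,.\label{Delta}
\end{equation}
In particular,
\begin{equation}
C=\emptyset\,,\ \Delta=0\quad\Rightarrow\quad G_B=G_{B'}\mbox{ almost surely}\,.
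\label{equal}
\end{equation}
If $E\in C\subset A$, then \eqref{rep} shows that $p(E|A+B)$ and $p(E|A+B')$ differ
by at most $\EE\int|\delta|\,|dZ|$. As $|\delta|\leq\sigma$, Jensen's inequality and
\eqref{identity} yield
\begin{equation}
\big|p(E|A+B)-p(E|A+B')\big|\leq(4\Delta)^{1/3}\qquad(E\in C\subset A)\,.
\label{swap}
\end{equation}
Thus a comparison of the two alphabets $M$ and $M'$ controls the effect of
replacing $B$ by $B'$ in every environment that contains $C$.

We shall also use real multiplicities. For distinct energies $E_1,\dots,E_r$ and
$n\in\,]0,\infty[^{\,r}$ put
\begin{equation}
G^n=\prod_jG_{E_j}^{n_j}\,,\qquad z_j(n)=\EE\int G^n\,\frac{|dG_{E_j}|}{G_{E_j}}\,,
\label{z}
\end{equation}
where the integral is over the times at which $G^n>0$. Then $z_j(n)\leq1/n_j$, the
map $z$ is continuous, and $z_j(n)=p(E_j|\sum_ln_lE_l)$ for integer $n$. For $X=G^m$,
$Y=G^{m'}$ and $Z=1$, the left-hand side of \eqref{identity} has mean
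$4(m'-m)\cdot\big(z(2m+m')-z(m+2m')\big)$. Hence
\begin{equation}
z(2m+m')=z(m+2m')\quad\Rightarrow\quad G^m=G^{m'}\mbox{ almost surely}\,.
\label{real}
\end{equation}
Any two points near a given point of $]0,\infty[^{\,r}$ can be written as $2m+m'$
and $m+2m'$ with positive $m$ and $m'$.

\section{Separation}

Consider a non-degenerate separated $MaxEnt$ law for $f$. Put $L=f'$ and
$\varphi=L^{-1}$. If $L$ is affine, then $f=f_2$, so we assume that it is not. Fix
$a<b$ in $I$ and let $C=a+b$. For $A\supset C$, the pair
$\theta_A=(\lambda_A,\beta_A)$ is a continuous function of $p(a|A)$ and $p(b|A)$, and
\[
p(E|A)=\varphi_{\theta_A}(E)\,,\qquad\varphi_\theta(E)=\varphi(\lambda-\beta E)\,.
\]
Since probabilities sum to one and $\beta_A\neq0$, the map
$E\mapsto\theta_{A+kE}$ is one-to-one for each $k\geq1$.

\textit{Continuity.} For $A\supset C$, the function
$\ell(E)=L(1)-\lambda_A+\beta_AE$ is affine and positive on $[a,b]$. Hence
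$|\ell(E')/\ell(E)-1|\leq|E'-E|/\min(E-a,b-E)$ on $]a,b[$. The function
$s\mapsto\varphi(L(1)-e^s)$ is bounded, monotone and continuous, so it is uniformly
continuous. Therefore the functions $\varphi_{\theta_A}$ are equicontinuous at each
$E\in\,]a,b[$. For the one-letter alphabets $B=E$ and $B'=E'$, it follows from
\eqref{Delta} that $\Delta\to0$ as $E'\to E$. Apply \eqref{swap} to $a$ and $b$,
changing one letter at a time. We find that $\theta_A$ is jointly continuous in
those energies of $A$ which lie in $]a,b[$.

\textit{A linear relation.} Let $A_0\supset C$ and $B=E_1+\dots+E_k$, with all
$E_j\in\,]a,b[$. Suppose that, under small changes of the energies of the $3k$
letters of $3B$, the parameter of $A_0+3B$ stays in a set homeomorphic to a subset
of $\RR^{k-1}$. We claim that there is a vector $y\neq0$ with
\begin{equation}
\sum_{j=1}^ky_j\prod_{l\neq j}L'\big(p(E_l|A)\big)=0\qquad\mbox{for all }
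A\supset A_0+B\,.\label{relation}
\end{equation}

The tool is the Borsuk--Ulam theorem, used much as by Hobby and Rice \cite{HR}. For
small $\varepsilon>0$ and a unit vector $x\in\RR^k$, let $B(x)$ have the energies
$E_j+\varepsilon x_j$. By that theorem there is an $x$ for which
$A_0+2B(x)+B(-x)$ and $A_0+B(x)+2B(-x)$ have the same parameter. Then $\Delta=0$, with
$A_0$ in the role of $C$. By \eqref{swap}, for every $K\supset A_0$, the alphabets
$K+B(x)$ and $K+B(-x)$ have a common parameter $\theta=(\lambda,\beta)$. The letters
of $K$ have the same probabilities in both, so
\[
\sum_j\delta_j=0\,,\qquad
\delta_j=\varphi_\theta(E_j+\varepsilon x_j)-\varphi_\theta(E_j-\varepsilon x_j)\,.
\]
By the mean value theorem $L'(\widetilde p_j)\,\delta_j=-2\beta\varepsilon x_j$,
where $\widetilde p_j$ lies between the two probabilities. Multiplying the sum by
$\prod_lL'(\widetilde p_l)$ we obtain $\sum_jx_j\prod_{l\neq j}L'(\widetilde p_l)=0$.
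Let $\varepsilon\to0$ along a sequence for which $x$ tends to a limit $y$. This
sequence does not depend on $K$, and $\widetilde p_l\to p(E_l|K+B)$ by continuity.
This proves \eqref{relation}.

\textit{Reduction to one parameter.} Choose distinct $E_1,E_2,E_3\in\,]a,b[$ and put
$A_1=C+E_1+E_2+E_3$. For $A\supset A_1$, the point $\mathbf p(A)=(p(E_j|A))_{j\leq3}$
lies in the set $\Sigma$ of those $(p_1,p_2,p_3)\in\,]0,1[^{\,3}$ for which $L(p_j)$ is
an affine function of $E_j$. This is an analytic set, and a topological surface with
coordinates $\theta$. We shall find an analytic function $\Gamma$ which vanishes at
all the points $\mathbf p(A)$ but on no open part of $\Sigma$.

For $k=3$ and $A_0=C$ the hypothesis of \eqref{relation} holds automatically, and we
first try $\Gamma=\sum_jy_j\prod_{l\neq j}L'(p_l)$. Suppose that this function vanishes
on an open part of $\Sigma$. The zeros of $L'$ are isolated, so
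$\sum_jy_j\varphi'(\lambda-\beta E_j)=0$ on a smaller open set, where the terms are
analytic. The operator $\partial_\beta+E_j\partial_\lambda$ annihilates the $j$th term.
Applying two of these operators, chosen to spare a term with $y_j\neq0$, we get
$\varphi'''=0$ on an interval. So $x=\Pi(L(x))$ on an interval for a polynomial $\Pi$
of degree at most two, and by analyticity this holds for all $x>0$. The degree is
exactly two, as $L$ is not affine.

In this exceptional case we find another $\Gamma$. Three polynomials in two variables
are algebraically dependent, so some polynomial $R\neq0$ vanishes on $\Sigma$. By
\eqref{z},
\[
z_j(n)=\int x_1^{n_1-1}x_2^{n_2-1}x_3^{n_3-1}\,\mu_j(dx)
\]
for a finite measure $\mu_j$ on $]0,1]^3$. It is determined by its moments, so it does
not depend on the set $D$ used in \eqref{rep}. Products of such integrals correspond to
multiplicative convolutions. Thus $R(z(n))$ is an integral of the same form with
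respect to a signed measure. All moments of this measure vanish, since $z(n)\in\Sigma$
for integer $n$. Hence $R(z(n))=0$ for all real $n_j\geq1$. The zero set of $R$ has no
interior, so by invariance of domain $z$ is not one-to-one on any neighbourhood of
$(2,2,2)$. By \eqref{real}, there are $m\neq m'$, independent of $D$, with
$G^m=G^{m'}$. So $\sum_j(m_j-m'_j)\,dG_{E_j}/G_{E_j}=0$ as long as $G^m>0$. Multiply by
$G_A$, integrate and use \eqref{rep}. This shows that
$\Gamma=\sum_j(m_j-m_j')p_j$ vanishes at $\mathbf p(A)$ for all $A\supset A_1$. It
vanishes on no open part of $\Sigma$, because the three quadratic forms
$(\lambda-\beta E_j)^2$ are linearly independent.

In either case the analytic set $N=\Sigma\cap\{\Gamma=0\}$ contains all the points
$\mathbf p(A)$. It has dimension at most one, since a surface inside it would be open
in $\Sigma$. Real analytic sets have locally finite stratifications by analytic
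manifolds \cite{BiM}. Hence $N$ is an analytic arc near each of its points, with
countably many exceptions.

\textit{The generator.} Fix $E_4\in\,]a,b[$. As
$E_5\mapsto\mathbf p(A_1+3E_4+3E_5)$ is one-to-one, we can choose $E_5\neq E_4$ in
$]a,b[$ so that this point is not exceptional. Let $s$ be an analytic coordinate on
the arc through it. The corresponding parameter $\theta(s)$ is analytic and
one-to-one. For $(E,E')$ near $(E_4,E_5)$ we may now apply \eqref{relation} with $k=2$
and $A_0=A_1$. It says that the vectors
\begin{equation}
\Big(L'\big(p(E|A)\big),\,L'\big(p(E'|A)\big)\Big)\,,\qquad A\supset A_1+E+E'\,,
\label{line}
\end{equation}
lie on one line through the origin.

Take $A=A_1+E+E'+2E_4+E_5+E''$ with $E''$ near $E_5$. Its coordinate $s$ is continuous
in $(E,E',E'')$ and one-to-one in $E''$. So there is a fixed open interval of values
of $s$, all of which are attained for every $(E,E')$ close enough to $(E_4,E_5)$.
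Choose $s_0$ in it with $\theta'(s_0)\neq0$. Then choose $E'$, and a small interval of
values of $E$, at which $L'\circ\varphi_{\theta(s_0)}\neq0$. By \eqref{line}, the ratio
\[
\frac{\varphi'\big(\lambda(s)-\beta(s)E\big)}{\varphi'\big(\lambda(s)-\beta(s)E'\big)}
\]
does not depend on $s$ near $s_0$. Take its logarithmic derivative at $s_0$ and use
$u=\lambda(s_0)-\beta(s_0)E$ as the variable. We obtain
$(\alpha_0+\alpha_1u)\varphi''(u)=\kappa\varphi'(u)$ on an interval, with constant
coefficients and $(\alpha_0,\alpha_1)\neq0$. One integration gives
$(\alpha_0+\alpha_1u)\varphi'=\gamma_0+\gamma_1\varphi$, that is,
\[
\alpha_0+\alpha_1L(x)=(\gamma_0+\gamma_1x)L'(x)\,.
\]
By analyticity this holds for all $x>0$. Hence $(\gamma_0,\gamma_1)\neq0$ and
\begin{equation}
(\gamma_0+\gamma_1x)L''(x)=(\alpha_1-\gamma_1)L'(x)\,,\label{ode}
\end{equation}
where $\alpha_1\neq\gamma_1$ because $L$ is not affine.

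Suppose that $\gamma_0\neq0$. By \eqref{ode}, $L'$ is then strictly monotone near $0$
and has a finite positive limit there. In the alphabet $A_1+nE_4+nE_5$, letters of
energies $E_4$ and $E_5$ have different probabilities, both at most $1/n$. The ratio of
the corresponding values of $L'$ thus tends to $1$, and differs from $1$ for large $n$.
This contradicts \eqref{line}. So $\gamma_0=0$ and $f''(x)=cx^{q-2}$ with $q\neq2$.
Continuity of $f$ at $0$ gives $q>0$, and the normalizations give $f=f_q$.

\textit{The law.} As $q\neq2$, \eqref{line} shows that $p(E_4|A)/p(E_5|A)$ is the same
for all $A\supset A_2=A_1+E_4+E_5$. By \eqref{maxent}, $p(E|A)^{q-1}$ is affine in $E$
(read $\ln p(E|A)$ if $q=1$), so this ratio determines $p(\cdot|A)$ up to a factor.
Thus \eqref{qlaw} holds with one fixed $w$ for all $A\supset A_2$.

It remains to remove the letters of $A_2$, one at a time. Suppose that \eqref{qlaw}
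holds for $A+nE'$ for all $n\geq1$. Let $E\in A$ and $W=\sum_{j\in A}w(E_j)$. By
\eqref{rep}, the numbers $p(E|A+nE')$, $n\geq0$, are the moments of a positive measure
$\mu$ on $[0,1]$. The numbers
\[
\frac{w(E)}{W+nw(E')}=\int_0^\infty w(E)e^{-tW}\big(e^{-tw(E')}\big)^n\,dt
\]
are the moments of a measure $\mu'$ on $]0,1]$. The two sequences agree for $n\geq1$,
so $x\mu(dx)=x\mu'(dx)$ and $\mu\geq\mu'$. Hence $p(E|A)\geq w(E)/W$. Both sides sum to
one over $A$, so equality holds.

Together with the examples \eqref{qlaw}, this establishes the main result.

\begin{theorem}\label{main}
A generator $f$ has a non-degenerate separated $MaxEnt$ law on some open interval of
energies if and only if $f=f_q$ for some $q>0$. For $q\neq2$, every such law is a
$q$-exponential law \eqref{qlaw}.
\end{theorem}

So the generators which allow separation in the operational sense are exactly those
whose complexity factorizes. The exception $q=2$ is necessary: the average of two
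different laws \eqref{qlaw} with $q=2$ and $c_1<0$ satisfies all the hypotheses, but
is not of that form. Up to the conclusion $L'(x)=cx^{q-2}$, the proof used only that
$L$ is analytic and strictly increasing on $]0,\infty[$. It therefore applies to any
such deformed logarithm. In particular, the Tsallis generators are again the only
ones if \eqref{maxent} is replaced by the requirement that the surprise
$\widetilde f(p_i)=p_if(1/p_i)$ of \cite{Topsoe06} be affine in $E_i$.

\section{Factorization}

The law \eqref{qlaw} is the product of a function of the state and a function of the
observer's selection. We now show that a factorization of this kind has a cause which
does not involve entropy at all.

Consider a thermal law which is \textit{continuous}, in the sense that for each number
of letters $P_A$ is a continuous function of the energies. We say that it \textit{has
$d$ parameters} if, for all alphabets with at least two different energies,
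\[
p(E|A)=\psi(E,\theta_A)\,,\qquad\theta_A\in\RR^d\,,
\]
where $\psi$ is an arbitrary function and $\theta_A$ is continuous in the same sense.

Let $\nu_E$ be the limiting empirical distribution of the weights of the letters of
energy $E$. By de Finetti's theorem and \eqref{thermal}, formula \eqref{rep} holds for
all energies at once with
\[
G_E(t)=\int e^{-tx}\,\nu_E(dx)=e^{-H_E(t)}\,.
\]
Here $H_E(t)$ is finite for $t<\infty$, and this is the reason for the restriction to
thermal laws. With $H_A=\sum_{i\in A}H_{E_i}$ we have
\begin{equation}
p(E|A)=\EE\int e^{-H_A}\,dH_E\,.\label{hazard}
\end{equation}
Fix $a\in I$, and let $\mu$ be the probability measure
$\mathbb P(d\omega)\,|dG_a(t)|$ on pairs of a sample point and a time. It has the same
null sets as $\mathbb P(d\omega)\,dt$. Since $\int G_EG_{E'}\,d\mu=p(a|a+E+E')$, the map
$E\mapsto G_E$ is continuous into $L^2(\mu)$. So $E\mapsto H_E$ is continuous in
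measure, and hence bounded in measure on compact intervals.

Take any energies $E_*,E_0,\dots,E_d$ and a positive integer $R$. For $-R\leq s\leq R$,
let $B_j(s)$ consist of $2R$ letters whose energies slide from $E_*$ to $E_j$, one after
the other, each during one unit of $s$. Let $C$ have two different energies, and put
$B(x)=C+\sum_jB_j(x_j)$ for $x\in\RR^{d+1}$ with $|x|=R$. Then
\begin{equation}
H_{B(x)}-H_{B(-x)}=2\sum_{j=0}^dx_j\big(H_{E_j}-H_{E_*}\big)+\rho(x)\,.\label{slide}
\end{equation}
The remainder $\rho(x)$ is a combination, with bounded coefficients, of a bounded
number of functions $H_E$ with $E$ in a fixed compact interval. So it is bounded in
measure, uniformly in $x$ and $R$.

By the Borsuk--Ulam theorem there is an $x$ for which $2B(x)+B(-x)$ and $B(x)+2B(-x)$
have the same parameter. Then $\Delta=0$, and by \eqref{equal} the left-hand side of
\eqref{slide} vanishes. Divide by $R$ and let $R\to\infty$ along a subsequence. We
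obtain $\sum_jy_j(H_{E_j}-H_{E_*})=0$ for a unit vector $y$.

Thus any $d+2$ of the functions $H_E$ are linearly dependent. Their span has a basis
$H_{E_1},\dots,H_{E_r}$ with $r\leq d+1$, and
\begin{equation}
H_E=\sum_{k=1}^rw_k(E)H_{E_k}\,.\label{basis}
\end{equation}
The $w_k$ are continuous, because convergence in measure induces the usual topology on
a finite-dimensional space. For fixed $A$, the right-hand side of \eqref{hazard} is a
linear functional on the span of the $H_E$ with $E\in A$. Extend it linearly to the
whole span and call its value at $H_{E_k}$ $\zeta_k(A)$. The outcome is the following.

\begin{theorem}\label{factor}
A continuous thermal law with $d$ parameters factorizes with at most $d+1$ terms. That
is, there are continuous functions $w_1,\dots,w_r$ on $I$, with $r\leq d+1$, and numbers
$\zeta_k(A)$ such that
\[
p(E|A)=\sum_{k=1}^rw_k(E)\,\zeta_k(A)\qquad\mbox{for all $A$ and all $E\in A$}\,.
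\]
\end{theorem}

\section{Escorting}

One might hope to escape Theorem \ref{main} by giving up the trace form, or by taking
the mean energy with respect to an escort distribution, as do Tsallis, Mendes and
Plastino \cite{TMP}. We allow both:
\begin{equation}
S(P)=\Psi\Big(\sum_ih_1(p_i),\dots,\sum_ih_\ell(p_i)\Big)\,,\qquad
U=\frac{\sum_i\xi(p_i)E_i}{\sum_i\xi(p_i)}\,.\label{general}
\end{equation}
Here $\Psi$ is continuously differentiable, the $h_k$ and $\xi$ are analytic on $]0,1[$,
and $\xi>0$, $\xi'>0$. No relation between $S$ and $\xi$ is assumed. With
$h_P=\sum_k(\partial_k\Psi)\,h_k'$, the Lagrange equations for a maximum of $S$ at fixed
$U$ are
\begin{equation}
h_P(p_i)=\lambda+\beta\,\xi'(p_i)(E_i-U)\,.\label{lagrange}
\end{equation}
If $\beta\neq0$, they say that $E_i=g(p_i)$, where $g=U+(h_P-\lambda)/(\beta\xi')$. This
function lies in the finite-dimensional space $V$ spanned by $1$, $1/\xi'$ and the
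$h_k'/\xi'$. We call a law \textit{regular} for $(S,\xi)$ if, for every alphabet with at
least two different energies, $P_A$ solves \eqref{lagrange} with $\beta\neq0$ and the
function $g=g_A$ is strictly monotone on $]0,\max_ip_i]$. In other words, the
distribution is found in the customary way, by inverting $g$.

Consider a continuous thermal law which is regular for $(S,\xi)$. Assume also that
letters die out at the top of the energy range: for some $a\in I$,
\begin{equation}
p(a|a+E)\to1\qquad\mbox{as }E\to E_+\,.\label{top}
\end{equation}

Multiply \eqref{lagrange} by $\xi(p_i)/\xi'(p_i)$ and sum over $i$. The last term drops
out, so $\lambda$ is a continuous function of $P$ alone, and then so is each
$\beta(E_i-U)$. This has two consequences. First, $P_A$ determines the energies up to an
affine map. Second, $g_A\in V$ depends continuously on $A$. Since $p(E|A)$ is the least
solution of $g_A(x)=E$, the law has $\dim V$ parameters, and \eqref{basis} holds.

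Write $w=(w_1,\dots,w_r)$. The $w(E_k)$ are the standard basis vectors. Moreover
$w(E)\to0$ as $E\to E_+$, because $\int G_E\,d\mu\to1$ by \eqref{top}. By \eqref{z} and
\eqref{hazard},
\begin{equation}
p(E|A)=z(m)\cdot w(E)\qquad\mbox{if }m=\sum_{i\in A}w(E_i)\in\,]0,\infty[^{\,r}\,.
\label{linear}
\end{equation}
As the $H_{E_k}$ are linearly independent, \eqref{real} shows that $z$ is locally
one-to-one. So it is an open map. Our aim is to prove that $r=1$.

\textit{An open set of inverse functions.} Fix a compact interval $J\subset I$ of
positive length, and let $K$ consist of $\dim V+1$ different energies from $J$. For
$x\in[0,\infty[^{\,r}$, let $B(x)$ have, for each $k$, $\lfloor x_k\rfloor$ letters of
energy $E_k$ and one further letter. The energy of the latter slides from $E_+$ to $E_k$
as the fractional part of $x_k$ goes from $0$ to $1$, and a letter at $E_+$ is absent.
The sum of $w$ over $K+B(x)$ is then $x+e(x)$, where $e$ is continuous and $|e|\leq R$
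for some $R$ independent of $K$. If all $m_k>R$, Brouwer's theorem gives a solution of
$x=m-e(x)$ in the ball of radius $R$ about $m$.

By \eqref{linear}, therefore, any $\dim V+1$ of the equations
$g\big(z(m)\cdot w(E)\big)=E$, $E\in J$, have a common solution $g\in V$. They are linear
equations for $g$, so all of them have a common solution. We conclude that for every
$\eta$ in the open set $O=z(]R,\infty[^{\,r})$, the function $\eta\cdot w$ is one-to-one on
$J$, and its inverse is the restriction of a function $g_\eta\in V$. By analyticity
$g_\eta$ is unique.

For $c$ near $1$ we have $g_\eta(x/c)=g_{c\eta}(x)$ on a fixed interval. Differentiation
with respect to $c$ shows that all the functions $(x\,d/dx)^kg_\eta$ belong to $V$. So
$g_\eta(e^t)$ solves a linear differential equation with constant coefficients. Thus
$g_\eta$ belongs to the subspace $V_0\subset V$ of functions which extend to entire
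functions of $t=\ln x$.

\textit{Only one term.} Fix $\eta\in O$, and put $v=\eta\cdot w$ and $g=g_\eta$. Fix $k$,
and define $u$ on $v(J)$ by $u(v(E))=w_k(E)$. For small real $s$, let $g_s\in V_0$ be the
inverse of $v+sw_k$. Then
\begin{equation}
g_s\big(x+su(x)\big)=g(x)\,,\qquad x\in v(J)\,.\label{burgers}
\end{equation}
Choose $\dim V_0$ points of $v(J)$ whose values determine an element of $V_0$, and solve
\eqref{burgers} at these points by Cramer's rule. This shows that the coordinates of
$g_s$ in a basis of $V_0$ are analytic in $s$. They extend, and \eqref{burgers} with
them, to a complex disc $|s|<\varepsilon$. Differentiation at $s=0$ gives
$u=-(\partial_sg_s)|_{s=0}/g'$, so $u$ is a meromorphic function of $t=\ln x$ in the whole
plane. Differentiation with respect to $x$ gives
\begin{equation}
g_s'\big(x+su(x)\big)\big(1+su'(x)\big)=g'(x)\,.\label{caustic}
\end{equation}

Suppose that $u'$ is not constant. By Liouville's theorem, $1/\varepsilon<|u'|<\infty$ on
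a non-empty open set in the $t$-plane. Neither $g'$ nor $u-xu'$ vanishes identically, so
this set has a point $t_0$ at which both are non-zero. Let $s$ be the value of $-1/u'$ at
$t_0$. Then $x+su\neq0$ at $t_0$. Continue \eqref{caustic} analytically to $t_0$, along a
path which avoids the zeros and poles of $x+su$. This is possible because $g_s'$ is an
entire function of the logarithm of its argument. At $t_0$ the left-hand side vanishes
and the right-hand side does not, a contradiction.

So each $w_k$ is an affine function of $v$ on $J$, and $w(J)$ is a segment of positive
length. As $J$ was arbitrary, $w(I)$ lies on a line. This line passes through the origin,
since $w\to0$ at $E_+$. Hence $r=1$.

\textit{The weight.} We now have $p(E|A)=w(E)/\sum_jw(E_j)$, where $w$ maps $I$
one-to-one onto an interval $]0,w_0[$ and has an analytic inverse $\gamma$. For
$0<c\leq1$, the alphabets with weights $(x_1,x_2,x_3)$ and $(cx_1,cx_2,cx_3)$ have the same
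distribution, so their energies are affinely related. Thus $\gamma(cx)$ is an affine
function of $\gamma(x)$, and $\gamma'(cx)$ is a multiple of $\gamma'(x)$ by a factor
depending on $c$ only. Differentiation at $c=1$ gives $x\gamma''=(q-2)\gamma'$ for a real
constant $q$. This is \eqref{qlaw}. Finally, $w$ takes all small positive values, so every
positive non-uniform distribution is of the form $P_A$ and satisfies \eqref{lagrange}. We
have arrived at the last result.

\begin{theorem}\label{escort}
Let a continuous thermal law satisfy \eqref{top} and be regular for some entropy and some
escort function of the form \eqref{general}. Then it is a $q$-exponential law
\eqref{qlaw} for some real $q$. If $\xi(x)=x$, then at every positive non-uniform
distribution the derivatives $\partial S/\partial p_i$ are given by one affine function of
$p_i^{q-1}$ (of $\ln p_i$ if $q=1$), as they are for Tsallis entropy.
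\end{theorem}

The restriction to finitely many traces cannot be dropped. On $I=\RR$, the law
$p_i=\frac12\sum_{\beta=1,2}e^{-\beta E_i}/Z_\beta$, with $Z_\beta=\sum_je^{-\beta E_j}$, is
thermal and continuous and satisfies \eqref{top}, but is not of the form \eqref{qlaw}. It
is the gradient of the concave function
$F=-\frac12\sum_{\beta=1,2}\beta^{-1}\ln Z_\beta$ of the energies. As in \cite{HS}, it
therefore maximizes the entropy $S(P)=\inf_{(E_i)}\big(\sum_ip_iE_i-F\big)$ at fixed mean
energy.

\section{Conclusions}

Among the entropies \eqref{entropy} with analytic generators, those of Tsallis are the only
ones that have a non-degenerate $MaxEnt$ law for a system whose behaviour does not depend
on the observer's selection. Neither independent subsystems nor a model of the environment
enter the argument. For continuous thermal laws with finitely many parameters, separation
forces factorization, which confirms Tops\o e's reading of that property. Under the
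additional conditions of Theorem \ref{escort}, several traces and escort means add no new
laws.

The escort function $x^q$ has a simple meaning in this picture. For $q\neq1$, the law
\eqref{qlaw} makes $p_i^q$ proportional to $p_i|E_i-E_0|$, where $E_0=-c_0/c_1$. So $p_i$ is
the share of the counts collected by detector $i$, and the escort probability is its share
of the energy, measured from $E_0$. The same elementary identity underlies the known
equivalences between ordinary and escort constraints, cf.\ Ferri, Mart\'{\i}nez and
Plastino \cite{FMP}.

Our hypotheses ask that $MaxEnt$ hold exactly and on all alphabets. The results do not
exclude other entropies for one fixed spectrum, or in a limit. They also leave open an
operational meaning for the value of $\Phi(P\Vert Q)$ when $Q\neq P$, and whether Theorems
\ref{factor} and \ref{escort} extend from thermal laws to all separated laws.

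\end{document}
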